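# THE WALKER'S ERROR FROM SECOND MOMENTS: RESIDUALS, HALVES, AND THE DIAGONAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walker estimates how the effect of several edits on a language model divides among them, by applying the edits one at a time over $T$ independent contexts. Proposition 3.3 of *Concept Geometry in Language Models* describes its error as a noise-to-signal ratio $\tau$ tends to zero. The proof given there uses sub-Gaussian concentration, the Hanson–Wright inequality and a series expansion of a ratio. We replace these by one variance computation for two independent halves of the sample. This proves the proposition in every fixed dimension $d$, and more generally whenever $d\tau$ stays bounded. It needs only finite second moments, and it removes two of the three remainder terms. For unrestricted $d$, the same argument gives the same remainder for the U-statistic readout, and for the direct readout once an explicit random bias is subtracted. Two examples show that the original formula, with its deterministic bias, cannot be extended to unrestricted $d$.

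## 1 INTRODUCTION

Take the sentence *The careful doctor treats the patient*, change its tense, and then change its subject. Each change moves the model's hidden state. To measure the part played by the tense, we average the first move over $T$ contexts and project it on the average of the total move. The numerator of this projection averages $T^2$ inner products, one for each ordered pair of contexts. In $T$ of them a context meets itself, and in the rest it meets an independent context. We show that these two kinds of pair account for the bias and the sampling error respectively.

This projection is the *readout* of a *walker* in the terminology of Anonymous (2027), which we call the source paper. Its main theorem, Proposition 3.3, expresses the readout as a population share, a bias and a remainder. The proof there is the only one we know. It bounds linear terms by sub-Gaussian concentration and quadratic terms by the Hanson–Wright inequality and polarisation. It then expands the reciprocal of the denominator, collects the cross terms, and treats the U-statistic readout separately.

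Our proof needs neither concentration inequalities nor the expansion. Subtracting the population share of the total move from a step leaves a residual whose mean is orthogonal to the mean total move. Pairs of distinct contexts therefore contribute mean zero, and their average varies no more than the inner product of two half-sample means. Of the denominator we need only that it tends to one after normalisation. The tools are the inequalities of Jensen, Cauchy–Schwarz and Markov.

**Contributions.**

1. **A short proof** (§3, Appendix A): every assertion of the source proposition, from second moments and with a smaller remainder, for fixed $d$ or bounded $d\tau$. The same lines give a form that holds for all $d$.
2. **The role of the dimension** (§4, Appendix B): for unrestricted $d$, a bound around the deterministic bias with two extra terms, and two counterexamples to the original formula. The short proof does not use this part.

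## 2 THE CONCEPT NETWORK AND ITS WALKER

The definitions of this section are those of the source paper.

### 2.1 EDITS AND SHARES

There are $K$ edits $\delta_1,\dots,\delta_K$ and a nonempty set of admissible orderings of them. Applying the edits in a set $S$ to a base sentence gives a sentence $x_S$, whose state in a random context $c$ is $e(x_S,c)\in\mathbb R^d$. The composite effect is
$$\Delta^*(c):=e(x_{\{1,\dots,K\}},c)-e(x_\emptyset,c),$$
and its mean $\mu^*$ is assumed nonzero. The *projection game* is
$$v(S):=\frac{\langle \mathbb E[e(x_S,c)-e(x_\emptyset,c)],\,\mu^*\rangle}{\|\mu^*\|^2}.$$
The *Shapley share* $\phi_j$ is the increase in $v$ when edit $j$ is applied, averaged over the admissible orderings.

Let $\mu(\delta_j)$ be the mean effect of edit $j$ at its anchor, which is the base sentence or the sentence of its prerequisite. The *anchored share* is $a_j:=\langle\mu(\delta_j),\mu^*\rangle/\|\mu^*\|^2$, and the *interaction* is $\epsilon:=\mu^*-\sum_j\mu(\delta_j)$.

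**Assumption 2.1** (Linear ruler). *Each edit has the same mean effect at all sentences to which it applies.*

Under this assumption the anchor is irrelevant, and $a_j$ is written $w_j$. We use the assumption only where it is named.

### 2.2 THE WALKER AND ITS READOUTS

For vector-valued functions $P,Q$ of the context and contexts $c_1,\dots,c_T$, write $P_i:=P(c_i)$ and
$$\bar P:=\frac1T\sum_iP_i,\qquad U(P,Q):=\frac1{T(T-1)}\sum_{i\ne j}\langle P_i,Q_j\rangle .$$

**Definition 2.2** (Walker). *For an admissible ordering $\pi$, put $S_k:=\{\pi(1),\dots,\pi(k)\}$. The $k$-th step of the walker is $\Delta_k(c):=e(x_{S_k},c)-e(x_{S_{k-1}},c)$. Its direct readout and, for $T\ge2$, its U-statistic readout are*
$$\hat w_{\pi(k)}:=\frac{\langle\bar\Delta_k,\bar\Delta^*\rangle}{\|\bar\Delta^*\|^2},\qquad \hat w^{U}_{\pi(k)}:=\frac{U(\Delta_k,\Delta^*)}{U(\Delta^*,\Delta^*)}.$$

A readout with zero denominator may be given any value.

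## 3 ONE WALKER FROM SECOND MOMENTS

Let $\nu_{\pi,k}:=\mathbb E\Delta_k$, $\Sigma_k:=\operatorname{Cov}(\Delta_k)$, $\Sigma^*:=\operatorname{Cov}(\Delta^*)$ and $\Sigma_{k*}:=\operatorname{Cov}(\Delta_k,\Delta^*)$. Let $\sigma^2$ be the largest operator norm of these matrices. The population share, the bias and the noise-to-signal ratio are
$$w_{\pi,k}:=\frac{\langle\nu_{\pi,k},\mu^*\rangle}{\|\mu^*\|^2},\qquad b_{\pi,k}:=\frac{\operatorname{tr}\Sigma_{k*}-w_{\pi,k}\operatorname{tr}\Sigma^*}{T\|\mu^*\|^2},\qquad \tau:=\frac{\operatorname{tr}\Sigma^*}{T\|\mu^*\|^2}.$$
For jointly sub-Gaussian steps and $\tau\to0$, the source paper states that
$$\hat w_{\pi(k)}=w_{\pi,k}+b_{\pi,k}+O_P\Big(\rho+\frac{\sigma\sqrt{\operatorname{tr}\Sigma^*}}{T\|\mu^*\|^2}+\tau^2\Big),\qquad \rho:=\frac{\sigma(1+\|\nu_{\pi,k}\|/\|\mu^*\|)}{\|\mu^*\|\sqrt T}.\tag{1}$$

We take limits along arbitrary sequences of problems with $\tau\to0$. Both $T$ and the law of the steps may vary, so $O_P$ hides no dependence on that law. The dimension may vary as each statement allows. Define the *diagonal term* and the normalised denominator by
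$$\hat b_{\pi,k}:=\frac1{T^2\|\mu^*\|^2}\sum_i\big\langle\Delta_k(c_i)-w_{\pi,k}\Delta^*(c_i),\,\Delta^*(c_i)\big\rangle,\qquad D:=\frac{\|\bar\Delta^*\|^2}{\|\mu^*\|^2}.$$

**Proposition 3.1** (Second moments suffice). *In every context $\sum_k\Delta_k=\Delta^*$, and the direct readouts sum to one whenever $D\neq0$. Suppose that the contexts are i.i.d. and the steps have finite second moments. If $\tau\to0$ with $d$ fixed, or more generally with $d\tau$ bounded, then*
$$\hat w_{\pi(k)}=w_{\pi,k}+b_{\pi,k}+O_P(\rho).\tag{2}$$
*If $\tau\to0$ with no restriction on $d$, then $D\to1$ in probability and*
$$\hat w_{\pi(k)}=w_{\pi,k}+\frac{\hat b_{\pi,k}}D+O_P(\rho),\qquad \hat w^U_{\pi(k)}=w_{\pi,k}+O_P(\rho).\tag{3}$$
*For all $T$ and $d$ we have $\mathbb E\hat b_{\pi,k}=b_{\pi,k}$, $\sum_kb_{\pi,k}=0$ and*
$$|b_{\pi,k}|\le\beta:=\tau\Big(\sqrt{\operatorname{tr}\Sigma_k/\operatorname{tr}\Sigma^*}+|w_{\pi,k}|\Big),$$
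*with $\beta:=0$ if $\Sigma^*=0$. The step interactions $\epsilon_{\pi,k}:=\nu_{\pi,k}-\mu(\delta_{\pi(k)})$ and the shares satisfy*
$$w_{\pi,k}=a_{\pi(k)}+\frac{\langle\epsilon_{\pi,k},\mu^*\rangle}{\|\mu^*\|^2},\qquad \sum_k\epsilon_{\pi,k}=\epsilon,\qquad \mathbb E_\pi\, w_{\pi,\pi^{-1}(j)}=\phi_j.\tag{4}$$
*Under Assumption 2.1, $w_{\pi,k}=w_{\pi(k)}$ for all admissible $\pi$.*

Appendix A contains the proof. Sub-Gaussian steps have finite second moments and (2) implies (1), so the proposition contains the source statement in any given space $\mathbb R^d$. The condition on $d\tau$ also suits the source paper's experiments, where the reported $d\le3{,}584$ and $\tau\le0.002$ give $d\tau<8$.

When $d\tau$ is bounded, the bias is itself $O(\rho)$. Formula (3) identifies it in higher dimensions as well, where it can dominate. The *sampling error* is $O_P(\rho)$ whatever the dimension. The *bias* is the mean of the diagonal term, and the U-statistic readout omits that term.

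## 4 WHEN THE DIMENSION GROWS

The source paper works in one space $\mathbb R^d$ and does not say whether $d$ may grow as $\tau\to0$. If it grows freely, (3) still holds, and the only question is the cost of replacing $\hat b_{\pi,k}/D$ by $b_{\pi,k}$. Let $z$ and $y$ be the centred versions of $\Delta_k-w_{\pi,k}\Delta^*$ and $\Delta^*$, and put
$$\theta:=\frac{\sqrt{\operatorname{Var}\langle z,y\rangle}}{T^{3/2}\|\mu^*\|^2}.$$

**Proposition 4.1** (The deterministic bias in any dimension). *Let the contexts be i.i.d. and the steps have finite fourth moments. As $\tau\to0$, with no restriction on $d$,*
$$\hat w_{\pi(k)}=w_{\pi,k}+b_{\pi,k}+O_P\big(\rho+\theta+|b_{\pi,k}|(\rho+\tau)\big).\tag{5}$$
*If each coordinate $\xi$ of $z$ and $y$ satisfies $\mathbb E\xi^4\le M^2(\mathbb E\xi^2)^2$, then $\theta\le M\beta/\sqrt T$. If the steps are jointly Gaussian, then $\theta\le\rho\sqrt{2\tau/T}$.*

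In particular, (1) holds for unrestricted $d$ provided that $b_{\pi,k}=O(\tau)$ and $\theta=O(\rho+\tau^2)$. Neither condition can simply be dropped.

**Proposition 4.2** (Two counterexamples). *Let $d=T^4+1$ and let $\mu$ be a unit vector. Let $g$ be a centred Gaussian vector in $\mu^\perp$ with covariance $T^{-4}I$ on that subspace, and let $s$ be a scalar independent of $g$. Consider the two steps*
$$\Delta_1=sg,\qquad\Delta_2=\mu+(1-s)g.$$
*In both cases below the steps are jointly sub-Gaussian, $\tau=1/T$, and the rate in (1) for $k=1$ is $O(T^{-2})$. Nevertheless, as $T\to\infty$, the quantity $T^{3/2}(\hat w_{\pi(1)}-w_{\pi,1}-b_{\pi,1})$ converges in distribution*

1. *to $-1$ if $s=\sqrt T$;*
2. *to $N(0,1)$ if $s$ is a uniform random sign.*

Both propositions are proved in Appendix B. The first example is Gaussian, and its error is the cross term $b_{\pi,1}\tau$. In the second the bias is zero, and the error is the fluctuation of the diagonal. So (1) is false if it is read as uniform over all dimensions, and some restriction in (2) is unavoidable.

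## 5 RELATED WORK

**Walkers and ratios.** The walker, the projection game and the statement reproved here are due to Anonymous (2027), building on the Shapley value (Shapley, 1953; Faigle & Kern, 1992) and its permutation estimator (Castro et al., 2009). Our telescoping identities and the Cauchy–Schwarz bound on the bias follow the source proof. That proof also subtracts the target times the denominator from the numerator, a classical device for ratios (Fieller, 1954). Our simplification concerns everything after this subtraction. Removing the bias of a ratio by deleting same-observation terms is also the principle of jackknife instrumental variables (Angrist et al., 1999).

**U-statistics, halves and quadratic forms.** Inner products over distinct observations are U-statistics (Hoeffding, 1948) and are standard in high-dimensional testing (Bai & Saranadasa, 1996; Chen & Qin, 2010). Their variance is known, and we claim no novelty for inequality (6) below. Bounding a U-statistic by averaging and convexity goes back to Hoeffding (1963). The random bipartition is the decoupling argument of Bourgain (1999), which Rudelson & Vershynin (2013) use as one step of their proof of the Hanson–Wright inequality. Our observation is that this step alone controls the sampling error of the walker. Kim & Ramdas (2024) study the inner product of two half-sample means as a statistic in its own right.

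The Hanson–Wright inequality of Rudelson & Vershynin assumes independent coordinates, and its extension by Adamczak (2015) assumes convex concentration. Joint sub-Gaussianity supplies neither independence nor a dimension-free convex concentration constant, which leaves room for our second counterexample. Wang (2026) likewise points out that moment bounds on projections do not control diagonal fluctuations.

## 6 CONCLUSION

**Limitations.** The argument gives orders in probability, as the source statement does, and no exponential tails. It treats the contexts as i.i.d. For unbounded $d\tau$ we prove (3) and (5) in place of (1), which can fail there.

The error of a walker can be read from one table of inner products between a residual and the composite effect. The diagonal of the table gives the bias, and two halves of the sample control the other entries. This one estimate serves both readouts and needs only second moments.

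## AI USE STATEMENT

This paper, including its proofs, was written by an AI model. The proofs have not been checked by a proof assistant.

## A PROOF OF PROPOSITION 3.1

The statement is invariant under rescaling the states, so assume $\|\mu^*\|=1$. For a fixed step we write $\mu,\nu,w,b,\hat b,\hat w,\hat w^U$ without indices, and put $Y:=\Delta^*$ and $Z:=\Delta_k-wY$.

**The identities follow by telescoping.** Consecutive states cancel, so $\sum_k\Delta_k=Y$. By linearity the readouts sum to one, $\sum_kw_{\pi,k}=1$, $\sum_k\Sigma_{k*}=\Sigma^*$ and $\sum_k\epsilon_{\pi,k}=\epsilon$. Hence $\sum_kb_{\pi,k}=0$. The first identity in (4) is the definition of $\epsilon_{\pi,k}$ projected on $\mu$, and the last holds because $w_{\pi,k}=v(S_k)-v(S_{k-1})$. Under Assumption 2.1 every $\epsilon_{\pi,k}$ is zero, so $w_{\pi,k}=w_{\pi(k)}$.

**Two halves control all distinct pairs.** Let $T\ge2$, and let $P,Q$ have means $p,q$ and covariances $\Sigma_P,\Sigma_Q$. Split the indices into sets $A,B$ of sizes $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$, both at least $T/3$. The half-sample means $\bar P_A$ and $\bar Q_B$ are independent, so $\langle\bar P_A,\bar Q_B\rangle$ has mean $\langle p,q\rangle$ and second moment
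$$\operatorname{tr}\big[(pp^\top+\Sigma_P/|A|)(qq^\top+\Sigma_Q/|B|)\big].$$
Averaging $\langle\bar P_A,\bar Q_B\rangle$ over all such splits weights all pairs $i\neq j$ equally, and so gives $U(P,Q)$. Therefore $\mathbb EU(P,Q)=\langle p,q\rangle$ and, by Jensen's inequality,
$$\operatorname{Var}U(P,Q)\le\frac3T\big(q^\top\Sigma_Pq+p^\top\Sigma_Qp\big)+\frac9{T^2}\operatorname{tr}(\Sigma_P\Sigma_Q).\tag{6}$$

**Distinct pairs give the sampling error.** The mean $\alpha:=\mathbb EZ=\nu-w\mu$ is orthogonal to $\mu$, so $\|\alpha\|$ and $|w|$ are at most $\|\nu\|$. In any unit direction $Z$ has standard deviation at most $\sigma(1+|w|)$. Thus
$$\|\Sigma_Z\|_{\rm op}\le T\rho^2,\qquad \alpha^\top\Sigma^*\alpha\le T\rho^2,\qquad \|\Sigma^*\|_{\rm op}\le\operatorname{tr}\Sigma^*=T\tau.\tag{7}$$
Since $\operatorname{tr}(\Sigma_P\Sigma_Q)\le\|\Sigma_P\|_{\rm op}\operatorname{tr}\Sigma_Q$, inequality (6) gives
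$$\mathbb E\,U(Z,Y)^2\le(6+9\tau)\rho^2,\qquad \mathbb E\big(U(Y,Y)-1\big)^2\le6\tau+9\tau^2.$$
Also $\mathbb E\|\bar Y-\mu\|^2=\tau$. By Markov's inequality, $U(Z,Y)=O_P(\rho)$, and both $U(Y,Y)$ and $D=\|\bar Y\|^2$ tend to one in probability. Now (3) follows from the exact formulas
$$\hat w-w=\frac{\langle\bar Z,\bar Y\rangle}{D}=\frac{\hat b+(1-1/T)\,U(Z,Y)}{D},\qquad \hat w^U-w=\frac{U(Z,Y)}{U(Y,Y)}.$$
For $T=1$ the first formula holds without the $U$ term.

**Equal pairs give the bias.** With $z=Z-\alpha$ and $y=Y-\mu$, the variable $T\hat b$ is an average of $T$ independent copies of
$$\langle Z,Y\rangle=\langle\alpha,y\rangle+\langle z,\mu\rangle+\langle z,y\rangle.\tag{8}$$
The first two terms are centred, and by (7) each has standard deviation at most $\sqrt T\rho$. The third has mean $Tb$, and by Cauchy–Schwarz
$$\mathbb E|\langle z,y\rangle|\le\big(\sqrt{\operatorname{tr}\Sigma_k}+|w|\sqrt{\operatorname{tr}\Sigma^*}\big)\sqrt{\operatorname{tr}\Sigma^*}=T\beta.$$
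So $\mathbb E\hat b=b$, $|b|\le\beta$ and $\mathbb E|\hat b|\le2\rho+\beta$. The factor in parentheses is at most $\sqrt d\,\sigma(1+|w|)\le\sqrt{dT}\rho$, so $\beta\le\sqrt{d\tau}\,\rho$. When $d\tau$ is bounded, both $b$ and $\hat b/D$ are therefore $O_P(\rho)$, and (3) gives (2). □

## B PROOFS FOR GROWING DIMENSION

We keep the normalisation and notation of Appendix A.

### B.1 PROOF OF PROPOSITION 4.1

**The diagonal is close to its mean.** By (8) and independence of the contexts,
$$\mathbb E|\hat b-b|\le T^{-3/2}\sqrt{\operatorname{Var}\langle Z,Y\rangle}\le2\rho+\theta.$$
From $D-1=2\langle\mu,\bar y\rangle+\|\bar y\|^2$ we get $\mathbb E|D-1|\le2\rho+\tau$. Since
$$\frac{\hat b}D-b=\frac{(\hat b-b)-b(D-1)}D,$$
Markov's inequality and (3) give (5).

**Fourth moments bound $\theta$.** Under the condition on the coordinates, the triangle inequality in $L^2$ gives
$$(\mathbb E\|z\|^4)^{1/2}\le\sum_l\big(\mathbb E(z^{(l)})^4\big)^{1/2}\le M\,\mathbb E\|z\|^2,$$
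where $z^{(l)}$ is the $l$-th coordinate. The same holds for $y$. Hence $\mathbb E\langle z,y\rangle^2\le M^2\,\mathbb E\|z\|^2\,\mathbb E\|y\|^2\le(MT\beta)^2$, which gives $\theta\le M\beta/\sqrt T$.

For Gaussian steps, let $(z',y')$ be an independent copy of $(z,y)$. The mean of a product of four centred jointly Gaussian variables is the sum, over the three pairings, of the products of their covariances. Together with Cauchy–Schwarz and (7), this yields
$$\operatorname{Var}\langle z,y\rangle=\mathbb E\langle z,y'\rangle^2+\mathbb E[\langle z,y'\rangle\langle z',y\rangle]\le2\operatorname{tr}(\Sigma_Z\Sigma^*)\le2T^2\tau\rho^2.$$
So $\theta\le\rho\sqrt{2\tau/T}$. □

### B.2 PROOF OF PROPOSITION 4.2

**The hypotheses of (1) hold.** In the first case the steps are jointly Gaussian. In the second, any centred linear functional of the steps is, given $s$, a centred Gaussian with at most twice its unconditional variance. In both cases, then, each such functional is sub-Gaussian with variance proxy at most twice its variance.

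We have $\Delta^*=\mu+g$, $\operatorname{tr}\Sigma^*=1$ and $\tau=1/T$. For the first step, $\nu=0$, $w=0$ and $b=\mathbb Es/T$. For $T\ge2$, both $\mathbb Es^2$ and $\mathbb E(1-s)^2$ are at most $T$, so $\sigma^2\le T^{-3}$. Each of the three terms of the rate in (1) is therefore at most $T^{-2}$.

**The error has order $T^{-3/2}$.** The variables $\|g_i\|^2$ and $T\|\bar g\|^2$ have mean one and variance $2T^{-4}$. As $|s_i|\le\sqrt T$,
$$\hat b=\frac1{T^2}\sum_is_i\|g_i\|^2=\frac{\bar s}T+O_P(T^{-5/2}),\qquad D=1+\|\bar g\|^2=1+\frac1T+O_P(T^{-3}).$$
By (3),
$$\hat w-w-b=\frac{\bar s}{T+1}-\frac{\mathbb Es}T+O_P(T^{-2}).$$
For $s=\sqrt T$, the first two terms sum to $-1/(\sqrt T(T+1))$, which gives the limit $-1$. For random signs, $\mathbb Es=0$ and $\sqrt T\,\bar s$ converges in distribution to $N(0,1)$ by the central limit theorem. □
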